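\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of Asymptotic Normality in Quantile Regression, with Application to Test Inversion Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The endpoint of a test inversion confidence interval can be estimated by fitting a quantile regression line to simulated data. Fisher, Schweiger and Rosset showed that this estimate is asymptotically normal, and that its variance is smallest when the simulations are centered at the true endpoint. Their proof quotes the limit theorem for regression quantiles, which is usually obtained from a uniform approximation of a random function. In this paper we prove their result directly from the Lindeberg central limit theorem. The proof computes the mean and variance of a sum of indicators and applies the subgradient inequality at one lattice point. It needs no expansion of the loss, no uniform convergence, no preliminary consistency result and no delta method.
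\end{abstract}

\section{Introduction}

When the distribution of an estimator is available only through simulation, the endpoints of a confidence interval must themselves be estimated. Simulations are often expensive, so one wants to know how large the Monte-Carlo error is, and at which parameter values to simulate in order to make it small.

\citet{FSR} regress a quantile of the simulated estimates on the parameter, and estimate the endpoint $U$ by the point $\hat U$ at which the fitted line reaches the observed estimate. Their main theoretical result, Proposition~1 of their paper, gives the normal limit of $\sqrt n(\hat U-U)$ and shows that the design should have mean $U$. They derive it by the delta method from the asymptotic normality of the regression coefficients, so nearly all of the work lies in that quoted theorem.

In this paper we give a short proof of the whole result, including the quoted part. The idea is that a subgradient of the loss at a single point confines every minimizer to a half-plane. We choose that point from a fixed lattice, and as a result only need to understand the subgradient at fixed arguments, where it is a sum of independent indicators.

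Section~\ref{sec:why} compares this with the earlier approaches, and Section~\ref{sec:method} contains the complete proof. Finally, Section~\ref{sec:eval} shows that the simplification costs nothing in generality.

\section{Why Subgradients?}\label{sec:why}

There are three main families of proofs that regression quantiles are asymptotically normal. For a fuller account see \citet[Chapter~4]{Koenker}.

The first is that of \citet{KB}, who write down the exact density of the estimator as a sum over the sets of observations that it may interpolate. Passing to the limit requires a local limit argument.

The second family works with the subgradient of the loss, as in \citet{Jureckova} and \citet{RC}. The subgradient is shown to be nearly linear, uniformly on neighborhoods of size $n^{-1/2}$, and monotonicity is used to place the estimator in such a neighborhood. The uniformity can itself be derived from monotonicity \citep{Brown,Ritov}, but this is again a separate theorem.

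The third family, and the simplest known to us, uses the convexity of the loss \citep{Haberman,Pollard,Niemiro,HP}. One expands the loss to second order, usually through the integral identity of \citet{Knight}, and bounds the mean and variance of the remainder. A convexity lemma then turns pointwise convergence into uniform convergence, and a second lemma shows that the minimizers are close; these are Lemmas~1 and~2 of \citet{HP}. This is the route of \citet[Theorem~4.1]{Koenker}, and it remains in use in recent work \citep{Brunel,AHW,CW}.

Our proof keeps one mean and variance calculation, which is easier for the subgradient than for the loss because there is nothing to integrate. Both lemmas are replaced by the single inequality \eqref{eq:key}. The reason for the saving is that one value of a convex function says nothing about where its minimum is, so values have to be controlled on a whole circle, whereas one subgradient already rules out a half-plane.

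The ingredients have well-known sources. The pointwise linearization and the use of monotonicity belong to the second family, which is the closest to our argument. Testing a variational inequality at a point moved slightly in the direction of the error is the device of \citet{Minty}. Rounding a random point to a lattice, so that pointwise convergence suffices, is the discretization of \citet{LeCam}, and finite grids also appear in Pollard's proof of the convexity lemma. Our contribution is to combine these so that no uniform approximation is needed. We are not aware of an earlier proof that does so.

\section{Methodology}\label{sec:method}

\subsection{Quantile regression}

Fix $0<\tau<1$. Let $Y_1,\dots,Y_n$ be independent estimates, simulated at the nonrandom parameter values $x_1,\dots,x_n$, and let $G_i$ be the distribution function of $Y_i$. The $\tau$ quantile of $Y_i$ is assumed to be $\xi_i=\beta_0+\beta_1x_i$, with $\beta_1\ne0$. Let $(\hat\beta_0,\hat\beta_1)$ be any measurable minimizer over $(\gamma_0,\gamma_1)$ of
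$$
\sum_{i=1}^n\rho_\tau(Y_i-\gamma_0-\gamma_1x_i),\qquad \rho_\tau(y)=\max\{\tau y,(\tau-1)y\}.
$$
The observed estimate $\hat\theta$ is held fixed. The true endpoint and its estimate are
$$
U=\frac{\hat\theta-\beta_0}{\beta_1},\qquad \hat U=\frac{\hat\theta-\hat\beta_0}{\hat\beta_1},
$$
where $\hat U$ is arbitrary if $\hat\beta_1=0$.

\citet{FSR} assume that the density of $Y_i$ at $\xi_i$ has a common value $c>0$, and refer to Koenker for the regularity conditions \citep[see][Section~4.2]{Koenker}. We state these as follows.

\begin{itemize}
\item[(A)] $G_i(\xi_i)=\tau$, and $G_i(\xi_i+t)=\tau+ct+o(t)$ as $t\to0$, uniformly in $i$.
\item[(B)] $n^{-1}\sum_i x_i\to\bar x$, \ $n^{-1}\sum_i(x_i-\bar x)^2\to V\in(0,\infty)$, \ and $\max_{i\le n}|x_i|/\sqrt n\to0$.
\end{itemize}

Condition (B) is the usual requirement that the design matrix has a positive definite limit and that no single point dominates. Condition (A) holds when the densities are continuous at the quantiles, uniformly in $i$. We return to this uniformity in Section~\ref{sec:weak}.

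\subsection{Asymptotics of the estimated endpoint}

Apart from Chebyshev's inequality and Slutsky's lemma, we use only the following case of the Lindeberg theorem. Consider, for each $n$, a sum of independent centered random vectors of norm at most $\delta_n$. If $\delta_n\to0$ and the covariance of the sum tends to $\Sigma$, then the sum converges in distribution to $N(0,\Sigma)$.

\begin{proposition}[\citealp{FSR}]\label{prop:main}
Under (A) and (B),
\begin{equation}\label{eq:limit}
\sqrt n(\hat U-U)\xrightarrow{d}N\left(0,\ \frac{\tau(1-\tau)}{c^2\beta_1^2}\left[1+\frac{(U-\bar x)^2}{V}\right]\right).
\end{equation}
In particular, the asymptotic variance is smallest exactly when $\bar x=U$, and it then equals $\tau(1-\tau)/(c^2\beta_1^2)$.
\end{proposition}

\begin{proof}
Put $e_i=c(Y_i-\xi_i)$, $v(x)=\bigl(1,(x-\bar x)/\sqrt V\bigr)^T$ and $z_i=v(x_i)/\sqrt n$. By (B),
$$
\sum_i z_iz_i^T\to I_2,\qquad \sum_i|z_i|^2\to2,\qquad \delta_n:=\max_i|z_i|\to0 .
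$$
Every line has the form $x\mapsto\beta_0+\beta_1x+v(x)\cdot b/(c\sqrt n)$ for a unique $b\in\mathbb R^2$. The vector $\hat b$ of the fitted line minimizes the convex function $L(b)=\sum_i\rho_\tau(e_i-z_i\cdot b)$. Since $\tau-I(y\le0)$ is a subgradient of $\rho_\tau$ at $y$,
$$
S(b)=\sum_i z_i\{I(e_i\le z_i\cdot b)-\tau\}
$$
is a subgradient of $L$ at $b$, and therefore
\begin{equation}\label{eq:half}
S(b)\cdot(\hat b-b)\le L(\hat b)-L(b)\le0\qquad\text{for all } b .
\end{equation}

\emph{Step 1: the subgradient at a fixed point.}
By the Lindeberg theorem, $W:=-S(0)$ converges in distribution to $N(0,\tau(1-\tau)I_2)$. For fixed $b$ we have $S(b)+W=\sum_i z_iJ_i$, where $J_i=I(e_i\le z_i\cdot b)-I(e_i\le0)$. By (A), uniformly in $i$,
$$
\E J_i=(1+o(1))\,z_i\cdot b,\qquad \E J_i^2=|\E J_i|=O(\delta_n).
$$
So the mean of $\sum_i z_iJ_i$ tends to $b$ and its covariance is $O(\delta_n)$. By Chebyshev's inequality,
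\begin{equation}\label{eq:point}
S(b)=b-W+R(b),\qquad\text{where } R(b)\xrightarrow{p}0\text{ for each fixed } b .
\end{equation}

\emph{Step 2: $\hat b$ is close to $W$.}
Fix $\eps>0$ and write $\hat b-W=|\hat b-W|\,u$ with $|u|=1$. Let $B$ be a point of the lattice $\eps\mathbb Z^2$ within $\eps$ of $W+3\eps u$, so that $|B-W|\le4\eps$. If $|R(B)|\le\eps$, then $S(B)$ is within $2\eps$ of $3\eps u$. Thus $S(B)\cdot u\ge\eps$ and $|S(B)|\le5\eps$, and \eqref{eq:half} gives
\begin{equation}\label{eq:key}
\eps\,|\hat b-W|\ \le\ S(B)\cdot(\hat b-W)\ \le\ S(B)\cdot(B-W)\ \le\ 20\eps^2 .
\end{equation}
Consequently, for every $M$,
$$
P(|\hat b-W|>20\eps)\le P(|W|>M)+\sum_{b\in\eps\mathbb Z^2,\ |b|\le M+4\eps}P(|R(b)|>\eps).
$$
The sum runs over a fixed finite set, so it tends to zero by \eqref{eq:point}. Letting $n\to\infty$ and then $M\to\infty$ gives $\hat b-W\xrightarrow{p}0$. Hence $\hat b\xrightarrow{d}N(0,\tau(1-\tau)I_2)$.

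\emph{Step 3: the endpoint.}
The fitted line has slope $\hat\beta_1=\beta_1+\hat b_2/(c\sqrt{nV})\xrightarrow{p}\beta_1\neq0$. Its height at $U$ is $\hat\theta+v(U)\cdot\hat b/(c\sqrt n)$. Whenever $\hat\beta_1\ne0$ its height at $\hat U$ is $\hat\theta$, and so
$$
\sqrt n(\hat U-U)=-\frac{v(U)\cdot\hat b}{c\hat\beta_1}.
$$
Since $|v(U)|^2=1+(U-\bar x)^2/V$, Slutsky's lemma gives \eqref{eq:limit}.
\end{proof}

In a location family, $G_i(y)=G(y-x_i)$, we have $\beta_1=1$, and (A) only asks that $G$ has derivative $c$ at its $\tau$ quantile. The optimal variance is then $\tau(1-\tau)/c^2$, as in Proposition~2 of \citet{FSR}.

\section{Evaluation}\label{sec:eval}

We now examine how much the proof depends on its assumptions. Nothing in this section is needed for Proposition~\ref{prop:main}. We keep the notation of its proof, in which (A) and independence were used only in Step~1.

\subsection{When the densities are not equicontinuous}\label{sec:weak}

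The regularity conditions are sometimes stated without explicit uniformity in $i$. In the convexity proofs their role is to give a quadratic limit for the expected loss, which in our notation reads:

\begin{itemize}
\item[(A$'$)] $G_i(\xi_i)=\tau$, and $\E\{L(b)-L(0)\}\to|b|^2/2$ for every $b$.
\end{itemize}

This is enough for our argument too, so it covers every reading of the conditions under which those proofs apply.

\begin{proposition}\label{prop:weak}
Proposition~\ref{prop:main} holds with (A$'$) in place of (A).
\end{proposition}

\begin{proof}
We need to recover the mean and covariance in Step~1. Taking expectations in $S(b)\cdot h\le L(b+h)-L(b)$ gives $\limsup_n \E S(b)\cdot h\le b\cdot h+|h|^2/2$. Replace $h$ by $\pm th$, divide by $t$, and let $t\downarrow0$. With $p_i(b)=\E J_i=P(e_i\le z_i\cdot b)-\tau$, this yields
$$
\E S(b)=\sum_i z_i\,p_i(b)\to b .
$$
The trace of the covariance is at most $\delta_n\sum_i|z_i||p_i(b)|$, so it suffices to bound this sum. Take $K>|b|$ and let $a$ range over the four vectors $(\pm K,\pm K)^T$. All the products $(z_i\cdot a)p_i(a)$ are nonnegative. For each $i$ there is an $a$ with $|z_i\cdot a|\ge K|z_i|$ and $(z_i\cdot a)(z_i\cdot b)\ge0$. For this $a$ we have $|p_i(a)|\ge|p_i(b)|$, because $G_i$ is monotone. Therefore
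$$
K\sum_i|z_i||p_i(b)|\le\sum_a\sum_i(z_i\cdot a)\,p_i(a)\to\sum_a|a|^2=8K^2 ,
$$
as required.
\end{proof}

Continuity of each density separately would not suffice for any proof. Let $\tau=1/2$, and let $Y_i-\xi_i$ have a continuous symmetric density that equals $1$ at the origin and agrees with the standard normal density $\phi$ outside $[-2^{-i},2^{-i}]$. Compared with normal errors, this changes $\E\{L(b)-L(0)\}$ by $O(\delta_n\sum_i2^{-i})$, since each term of $L(b)-L(0)$ is bounded by $\delta_n|b|$. So (A$'$) holds with $c=\phi(0)$, as it does for normal errors. By Proposition~\ref{prop:weak}, the asymptotic variance is $2\pi$ times the one that the common density value $1$ would suggest.

\subsection{When the design is adaptive}

In practice each $x_i$ is chosen after seeing the earlier simulations. This changes only the central limit theorem that we need \citep[Corollary~3.1]{HH}. Let $X_{n1},\dots,X_{nn}$ be square integrable martingale differences for a filtration $(\mathcal F_i)$. If $\sum_i\E(X_{ni}^2\mid\mathcal F_{i-1})\xrightarrow{p}\sigma^2$ for a constant $\sigma^2$, and $\sum_i\E(X_{ni}^2I(|X_{ni}|>\eta)\mid\mathcal F_{i-1})\xrightarrow{p}0$ for all $\eta>0$, then $\sum_iX_{ni}\xrightarrow{d}N(0,\sigma^2)$.

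\begin{proposition}
Let $x_i$ be $\mathcal F_{i-1}$-measurable, and let $Y_i$ be $\mathcal F_i$-measurable with conditional distribution function $G_i$ given $\mathcal F_{i-1}$. Suppose that (A) holds with a nonrandom bound on the $o(t)$ term, and that (B) holds in probability with nonrandom $\bar x$ and $V$. Then \eqref{eq:limit} holds.
\end{proposition}

\begin{proof}
In Step~1, replace $z_i$ by $\tilde z_i=z_iI(\sum_{j\le i}|z_j|^2\le3)$. These vectors are bounded and $\mathcal F_{i-1}$-measurable, and with probability tending to one they all equal the $z_i$. For each fixed vector $a$, the martingale theorem applies to $a\cdot W$ with $\sigma^2=\tau(1-\tau)|a|^2$, because its second sum vanishes when $|a|\delta_n\le\eta$. So $W$ has the same limit as before.

Now put $p_i=\E(J_i\mid\mathcal F_{i-1})$. By (A) and (B), $\sum_i\tilde z_ip_i\xrightarrow{p}b$ and $\max_i|p_i|\xrightarrow{p}0$. Orthogonality of martingale differences and bounded convergence give
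$$
\E\Bigl|\sum_i\tilde z_i(J_i-p_i)\Bigr|^2\le\E\sum_i|\tilde z_i|^2|p_i|\le3\,\E\max_i|p_i|\to0 .
$$
This proves \eqref{eq:point}, and Steps~2 and~3 are unchanged.
\end{proof}

\section{Discussion}

We have derived the limit law of the estimated endpoint, and the optimality of centering the design at $U$, from a central limit theorem for indicators and one inequality. The asymptotic normality of the regression coefficients is obtained along the way, in Step~2. The proof makes no assumption on the moments of the simulated estimates, allows an unbounded design, and does not require the minimizer to be unique.

Like the original proposition, our results assume that the mean and variance of the design converge. We have not shown that the particular recentering rule in Algorithm~2 of \citet{FSR} satisfies (B), and it would be useful to know whether it does.

\end{document}
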